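# LIMITS OF IDENTIFIABILITY TESTING IN KERNEL BASED STRUCTURED NONLINEAR SYSTEM IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** In (Hsu *et al.*, 2006), identifiability of static nonlinearities interconnected with a known linear system was reduced to a null space computation, provided that their input is both measurable and co-measurable. This paper shows that without co-measurability, the existence of a test depends on the kernel. We consider linear systems with rational coefficients and no algebraic loops, noise-free experiments of unrestricted amplitude, and nonlinearities that vanish at the origin. The kernel is isotropic, has a regularly decaying spectral density, and is augmented by a linear trend. Identifiability in a ball of the kernel space is then undecidable if and only if the spectral density satisfies the Paley–Wiener condition. In particular, there is an exact test for Gaussian kernels and none for Matérn kernels of order above one. The lower bound holds for feedforward interconnections with four unit delays.

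**Keywords:** nonlinear system identification, kernel, identifiability, undecidability, quasianalytic class

## 1. INTRODUCTION

Before an experiment is designed, one would like to know whether any experiment can determine the unknown parts of the model. We study this question for structured systems, in which known linear time-invariant (LTI) components are interconnected with unknown static nonlinearities.

In (Hsu *et al.*, 2006), identifiability is a hypothesis of the convergence theorem for a kernel based estimator, and a finite test is supplied for it. The test assumes that the input $z$ of the nonlinearities is *measurable* and *co-measurable*. Measurability is also needed by the estimator. Co-measurability is imposed only for the test, so it is natural to try to remove it.

Other identifiability conditions are available for related models. Unknown constant interconnection matrices are treated in (Zhou, 2020; Zhou and Yin, 2021). Graph conditions for additive nonlinear networks are given in (Vizuete and Hendrickx, 2024*a*) under full excitation, and in (Vizuete and Hendrickx, 2024*b*) for analytic functions under partial excitation. Differential algebra is applied to unknown functions in (Loman *et al.*, 2026). These works provide conditions and methods for particular model classes. We are not aware of an earlier lower bound for the problem considered here.

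We determine for which kernels co-measurability can be removed, under the assumptions of Sections 2 and 3. If the logarithmic integral of the spectral density diverges, then identifiability is equivalent to a finite algebraic condition (Theorem 2). If it converges, then no algorithm decides identifiability, even for one fixed interconnection whose gains depend affinely on an integer (Theorem 3). The hard examples all pass the null space test, and they are all identifiable for Gaussian kernels. Their difficulty is therefore not inherited from the linear or the analytic problem.

The reduction ends in Hilbert's tenth problem, and that part uses known ideas. Integers are encoded by Euler operators, following (Adler, 1969; Denef and Lipshitz, 1984), and by trigonometric functions, following (Richardson, 1968). Undecidability for equations in continuous functions is proved in (Taylor, 2006). The new step is to turn such equations into an identifiability problem in which every nonlinear block is unknown, no block is repeated, and $z$ is measurable.

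### NOTATION

| Symbol | Meaning |
|---|---|
| $\mathbf N$ | $\{0,1,2,\dots\}$ |
| $\mathcal L$ | known LTI system |
| $\mathcal N$ | static nonlinearity with blocks $\mathcal N^{[i]}:\mathbf R^{p_i}\to\mathbf R$, $1\le i\le m$ |
| $p$ | $p_1+\dots+p_m$ |
| $\Omega$ | the cube $(-1,1)^p$ on which $\mathcal N$ is sought |
| $\mathcal M(\mathcal L,\mathcal N)$ | noise-free map from $u$ to $y$ |
| $\mathbb S_{all}$ | continuously differentiable $\mathcal N$ on $\mathbf R^p$ with $\mathcal N(0)=0$ |
| $\mathbb S_B$ | kernel ball of radius $B$ in $\mathbb S_{all}$ |
| $\mathbb X$ | real block diagonal matrices with blocks of size $1\times p_i$ |
| $\dot g$ | derivative of $g$ with respect to its last argument |

## 2. PROBLEM FORMULATION

We use the Linear Fractional Transformation (LFT) model structure of (Hsu *et al.*, 2006). Identifiability refers to noise-free experiments, so the noise input is omitted:

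$$
y=\mathcal L_{yu}u+\mathcal L_{yw}w,\qquad z=\mathcal L_{zu}u+\mathcal L_{zw}w,\qquad w_k=\mathcal N(z_k).
$$

Here $k\ge1$, the system starts at rest, and $u$ is an arbitrary real sequence. The nonlinearity is defined on all of $\mathbf R^p$, so that every experiment has an outcome.

*Definition 1.* The signal $z$ is measurable if $\mathcal L_{zw}=\Psi_M\mathcal L_{yw}$ for some transfer matrix $\Psi_M$. It is co-measurable if $\mathcal L_{zw}=\mathcal L_{zu}\Psi_C$ for some transfer matrix $\Psi_C$.

*Definition 2.* The model structure is identifiable in $\mathbb S\subseteq\mathbb S_{all}$ if any $\mathcal N_1,\mathcal N_2\in\mathbb S$ with $\mathcal M(\mathcal L,\mathcal N_1)=\mathcal M(\mathcal L,\mathcal N_2)$ agree on $\Omega$.

When $z$ has both properties in Definition 1, the test of (Hsu *et al.*, 2006, Theorem 3) is

$$
X\in\mathbb X,\quad \mathcal L_{yw}X\mathcal L_{zu}=0\quad\Longrightarrow\quad X=0. \tag{1}
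$$

It does not involve the kernel.

We will use one consequence of measurability repeatedly. Suppose that $\mathcal N_1$ and $\mathcal N_2$ give the same model, and apply the same input to both. Then $\mathcal L_{yw}(w_2-w_1)=0$, so $z_2-z_1=\Psi_M\mathcal L_{yw}(w_2-w_1)=0$. The two systems thus share the signal $z$, and

$$
\mathcal L_{yw}\Delta(z)=0,\qquad \Delta=\mathcal N_2-\mathcal N_1. \tag{2}
$$

## 3. ASSUMPTIONS

The model structures are subject to the following conditions.

**A.1** $\mathcal L$ is causal and finite dimensional, with rational state space matrices.

**A.2** There are no algebraic loops: the direct feedthrough of $\mathcal L_{zw}$ is strictly block lower triangular.

**A.3** $z$ is measurable.

For each dimension $d$, we fix a stationary kernel on $\mathbf R^d$ with spectral density $e^{-2\psi_d(|\omega|)}$. We refer to this family as the kernel, and require the following.

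**K.1** $\psi_d$ is continuous and nondecreasing, and $\psi_d(e^\tau)$ is convex in $\tau\ge0$.

**K.2** $\int_{\mathbf R^d}|\omega|^2e^{-2\psi_d(|\omega|)}d\omega<\infty$.

**K.3** The Paley–Wiener condition

$$
\int_1^\infty\frac{\psi_d(t)}{t^2}\,dt<\infty \tag{PW}
$$

either holds for every $d$ or fails for every $d$.

Matérn kernels of order greater than one satisfy K.1–K.3 and (PW). Gaussian kernels satisfy K.1–K.3 and violate (PW). For $\psi_d(t)=t^\sigma$ with $\sigma>0$, (PW) holds exactly when $\sigma<1$.

The reproducing kernel Hilbert space $H_d$ of the kernel has squared norm proportional to $\int|\hat f|^2e^{2\psi_d}d\omega$. By K.2, its elements are continuously differentiable. For a function $f$ of $d$ variables, let $\|f\|_H$ be the least norm of an element of $H_d$ that agrees with $f$ on $(-1,1)^d$, or $\infty$ if there is none. As is customary for splines (Wahba, 1990), we treat the linear trend separately:

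$$
\|f\|_K^2=|\nabla f(0)|^2+\|f-\langle\nabla f(0),\cdot\rangle\|_H^2 .
$$

This is again a reproducing kernel norm on the cube. For $0<B\le\infty$, put

$$
\mathbb S_B=\Big\{\mathcal N\in\mathbb S_{all}:\ \sum_i\|\mathcal N^{[i]}\|_K^2<B^2\Big\}.
$$

A matrix $J\in\mathbb X$ belongs to $\mathbb S_B$ exactly when its Frobenius norm satisfies $\|J\|_F<B$.

## 4. TWO CLASSES OF KERNELS

Condition (PW) determines whether a function in the kernel space can be changed locally. Let $M_n$ be a positive log-convex sequence. Denote by $C\{M_n\}$ the smooth functions on $\mathbf R$ for which there is a constant $C$ with $\sup|f^{(n)}|\le C^{n+1}M_n$ for all $n$.

*Theorem 1.* (Denjoy–Carleman; see (Rudin, 1987), Theorems 19.10 and 19.11.) The following are equivalent.

1. $C\{M_n\}$ contains a nonzero function whose Taylor series at $0$ vanishes.
2. $C\{M_n\}$ contains a nonzero function of compact support.
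3. $\sum_nM_{n-1}/M_n<\infty$.
4. $\int_1^\infty t^{-2}\log\sup_n(t^n/M_n)\,dt<\infty$.

The next two lemmas are standard consequences, stated in the form that we need.

*Lemma 1.* If (PW) fails, then every $f\in H_d$ is smooth and is determined by its Taylor series at $0$.

*Proof.* Put $\phi(\tau)=\psi_d(e^\tau)$. Since (PW) fails, the slopes of the convex function $\phi$ are unbounded. Hence

$$
m_n=\sup_{\tau\ge0}e^{n\tau-\phi(\tau)}
$$

is finite, nondecreasing and log-convex. Given $t=e^\tau>1$, let $\sigma\ge0$ be a subgradient of $\phi$ at $\tau$, and let $n=\lfloor\sigma\rfloor$. For all $\tau'\ge0$,

$$
n\tau'-\phi(\tau')\le\sigma\tau'-\phi(\tau')\le\sigma\tau-\phi(\tau)\le(n+1)\tau-\phi(\tau).
$$

Thus $\log(t^n/m_n)\ge\psi_d(t)-\log t$. Theorem 1 gives $\sum m_{n-1}/m_n=\infty$, and the same holds for the shifted sequence $m_{n+d}$.

For $|\omega|\ge1$ we have $|\omega|^{2n}e^{-2\psi_d(|\omega|)}\le m_{n+d}^2|\omega|^{-2d}$. The Cauchy–Schwarz inequality then gives $\int|\omega|^n|\hat f|\,d\omega\le Cm_{n+d}$, with $C$ independent of $n$. So $f$ is smooth, and its restriction to any line through $0$ lies in $C\{m_{n+d}\}$. Apply Theorem 1 on each line. ∎

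Now let $M_n=\mu_1\cdots\mu_n$, where

$$
1\le\mu_1\le\mu_2\le\cdots,\qquad C_0=\sum_n1/\mu_n<\infty. \tag{3}
$$

*Definition 3.* A family of smooth functions on $\mathbf R^d$ is $M$-bounded if each compact set admits a constant $C$ such that $|\partial^\alpha f|\le C^{|\alpha|+1}M_{|\alpha|}$ on that set, for all members $f$ and all $\alpha$.

We record three properties.

* Sums and products of $M$-bounded families are $M$-bounded. This follows from Leibniz's rule and $M_jM_{n-j}\le M_n$.
* Since $n/\mu_n\le C_0$, we have $n!\le C_0^nM_n$. By Cauchy's estimates, the real and imaginary parts of a locally uniformly bounded family of entire functions are $M$-bounded. This holds both on the real subspace and as functions of all real and imaginary coordinates.
* For any compact interval inside an open interval, there is an $M$-bounded *cutoff* that equals one on the first and is supported in the second. To obtain it, take the squared modulus of the function in Theorem 1(2), shrink its support, normalize its integral, and convolve with an indicator function.

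*Lemma 2.* If (PW) holds, there is a sequence (3) for which every $M$-bounded family is bounded in both $\|\cdot\|_H$ and $\|\cdot\|_K$.

*Proof.* By K.1 and K.2, $\psi_d(t)\to\infty$. For integers $d,j\ge1$, choose $T_{dj}\ge d+j$ so that $\psi_d(jT_{dj})\ge0$ and $\int_{T_{dj}}^\infty\psi_d(jt)t^{-2}dt\le2^{-d-j}$. Define

$$
\nu(t)=\sqrt t+\sum_{d,j:\,T_{dj}\le t}\psi_d(jt),\qquad \mu_n=\min\{t\ge1:\nu(t)\ge n\}.
$$

The function $\nu$ is nondecreasing and right continuous. Also $\sum1/\mu_n=\int_1^\infty\lfloor\nu(t)\rfloor t^{-2}dt<\infty$, so (3) holds.

Multiply a given $M$-bounded family by a product of cutoffs that equals one on $[-1,1]^d$ and is supported in $[-2,2]^d$. The resulting functions $g$ satisfy Definition 3 on all of $\mathbf R^d$ with one constant $C$. Integrating by parts $n$ times, in a coordinate where $\omega$ is largest in modulus, gives

$$
|\hat g(\omega)|\le4^dC\big(C\sqrt d\,\mu_n/|\omega|\big)^n .
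$$

Fix an integer $j\ge eC\sqrt d$. For $|\omega|\ge jT_{dj}$, take $n=\lfloor\nu(|\omega|/j)\rfloor$. Then $\mu_n\le|\omega|/j$, and

$$
|\hat g(\omega)|\le4^dCe^{-n}\le4^dC\exp\big(1-\sqrt{|\omega|/j}-\psi_d(|\omega|)\big).
$$

For the remaining $\omega$, use $|\hat g|\le4^dC$. This bounds $\int|\hat g|^2e^{2\psi_d}$ uniformly over the family, which proves the claim for $\|\cdot\|_H$. Subtracting linear parts preserves $M$-boundedness, so the claim for $\|\cdot\|_K$ follows. ∎

## 5. AN IDENTIFIABILITY TEST

For $J\in\mathbb X$, let $G_J=(I-\mathcal L_{zw}J)^{-1}\mathcal L_{zu}$ be the map from $u$ to $z$ when $\mathcal N=J$. By A.2, the inverse exists and is causal.

*Theorem 2.* Let A.1–A.3 and K.1–K.3 hold, and suppose that (PW) fails. The model structure is identifiable in $\mathbb S_B$ if and only if there are no $J,X\in\mathbb X$ with

$$
\|J\|_F<B,\qquad X\ne0,\qquad \mathcal L_{yw}XG_J=0. \tag{4}
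$$

For $B$ rational or infinite, this condition is decidable.

*Proof.* Suppose that (4) holds. Measurability gives $\mathcal L_{zw}XG_J=0$. Hence, for every $\epsilon$, the signal $z=G_Ju$ also solves the loop equations for $\mathcal N=J+\epsilon X$, with the same output $y$. For small $\epsilon\neq 0$, this contradicts identifiability.

Conversely, suppose that $\mathcal N_1,\mathcal N_2\in\mathbb S_B$ give the same model and differ on $\Omega$. Let $J$ be the Jacobian of $\mathcal N_1$ at $0$, so that $\|J\|_F<B$, and write $G=G_J$. By Lemma 1, the Taylor series of $\Delta=\mathcal N_2-\mathcal N_1$ at $0$ has a first nonzero homogeneous term $\Delta_r$, with $r\ge1$.

The input $\epsilon u$ produces $z_k=\epsilon(Gu)_k+o(\epsilon)$ at each fixed time. Dividing (2) by $\epsilon^r$ and letting $\epsilon\to0$ gives $\mathcal L_{yw}\Delta_r(Gu)=0$ for all $u$. If $r=1$, take $X=\Delta_1$.

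Let $r\ge2$, and let $T$ be the symmetric $r$-linear map associated with $\Delta_r$. By polarization,

$$
\mathcal L_{yw}T(Gu^1,\dots,Gu^r)=0
$$

for all inputs $u^1,\dots,u^r$. Call a real number *large* if it exceeds $1$ and the moduli of all poles of $G$ and $\mathcal L_{yw}$. Take $u^j_k=\lambda_j^k\xi_j$ with $\lambda_j$ large and $\xi_j$ real. Dividing by $(\lambda_1\cdots\lambda_r)^k$ and letting $k\to\infty$, we obtain by dominated convergence

$$
\mathcal L_{yw}(\lambda_1\cdots\lambda_r)\,T\big(G(\lambda_1)\xi_1,\dots,G(\lambda_r)\xi_r\big)=0. \tag{5}
$$

Let $V_i\subseteq\mathbf R^{p_i}$ be the span of the $i$th block components of all such vectors $G(\lambda)\xi$. If some $V_i$ is a proper subspace, a nonzero row annihilating it gives $0\ne X\in\mathbb X$ with $XG=0$, and (4) holds.

Otherwise, since $T\ne0$, multilinearity allows us to choose $\lambda_j,\xi_j$ for $j\ge2$ so that the matrix

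$$
T\big(\,\cdot\,,G(\lambda_2)\xi_2,\dots,G(\lambda_r)\xi_r\big)\in\mathbb X
$$

is nonzero. Fix all these parameters except $\lambda_2$, and regard the matrix as a rational function $X(\mu)$ of $\mu=\lambda_2\cdots\lambda_r$. Equation (5) gives the rational identity

$$
\mathcal L_{yw}(\lambda\mu)X(\mu)G(\lambda)=0 .
$$

Multiply $X(\mu)$ by the integer power of $\mu-1$ that makes it finite and nonzero at $\mu=1$. Letting $\mu\to1$ proves (4).

Finally, $\det(I-\mathcal L_{zw}(\lambda)J)$ equals one at $\lambda=\infty$. We may therefore replace the inverse in $G_J$ by the adjugate. After clearing denominators and comparing powers of $\lambda$, (4) becomes a finite system of polynomial equations and inequalities in $J,X$ with rational coefficients. Real solvability of such a system is decidable (Tarski, 1951). ∎

If $z$ is co-measurable, then $G_J=\mathcal L_{zu}(I-\Psi_CJ\mathcal L_{zu})^{-1}$, and the condition reduces to (1).

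## 6. MODEL STRUCTURES THAT ENCODE EQUATIONS

Throughout this section (PW) holds, and $M_n$ is the sequence from Lemma 2. Fix cutoffs $\chi$ and $\beta$ as follows. The function $\chi$ is supported in $(\frac14,\frac34)$ and equals one on $[\frac13,\frac23]$. The function $\beta$ is supported in $(\frac13,\frac23)$, with $\beta(\frac12)=1$.

*Definition 4.* A functional system $\Sigma$ consists of integer matrices $A_1,\dots,A_I$ of full row rank with $d\ge1$ columns, and finitely many integer polynomials $P_l(Y_1,\dots,Y_I)$. We require $A_jx=x_j$ for $j\le d$. A solution is a tuple of continuous real functions $\gamma_i$ such that $\gamma_j(t)=t$ for $j\le d$ and

$$
P_l\big(\gamma_1(A_1x),\dots,\gamma_I(A_Ix)\big)=0\qquad\text{for all }l\text{ and all }x\in\mathbf R^d. \tag{6}
$$

Thus $\Sigma$ is a system of polynomial equations in $x$ and in unknown functions of linear forms of $x$. We will construct a model structure that can lose identifiability only if $\Sigma$ has a solution.

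### 6.1 *The Checker*

The *checker* of $\Sigma$ is a feedforward interconnection in which the $\gamma_i$ appear as gains applied to a probing signal $v$. Its inputs are $x\in\mathbf R^d$, the scalar $v$, and a vector $b$ of auxiliary inputs. Put $s_k=v_k-v_{k-1}$. Each block named below is a separate unknown nonlinearity, and its name also denotes its output. Certain linear combinations of signals are designated as *residuals*.

**C.1** For each $i$, there is a block $g_i(A_ix,v)$.

**C.2** A *stage of type $i$* acts on a previously constructed signal $\rho$ and uses a new component $b'$ of $b$. With $t_1=b'+\rho$ and $t_2=b'$, it has four new blocks

$$
\theta_\iota(A_ix,t_\iota),\qquad\bar\theta_\iota(A_ix,t_\iota+v),\qquad\iota=1,2 .
$$

Its residuals are $\bar\theta_\iota-\theta_\iota-g_i$, and its output is $\theta_1-\theta_2$.

**C.3** For each monomial $Y_{i_1}\cdots Y_{i_n}$ occurring in some $P_l$, and also for each $Y_i$, pass $v$ through a chain of new stages of types $i_1,\dots,i_n$. The monomial $1$ is assigned the signal $v$. For each $l$, form a residual by replacing the monomials of $P_l$ with these signals.

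**C.4** There is a block $q(v)$. For each $j\le d$, there are blocks $q_j(v+x_j)$ and $\bar q_j(x_j)$, with residual $q_j-q-\bar q_j-g_j$.

**C.5** With one further component $b''$ of $b$, there are blocks

$$
c\big(s,\ b''+q(v)-q(v-s)\big),\qquad\bar c(s,b''),
$$

with residual $c-\bar c-v$. Here $q(v-s)$ is the delayed output of the block $q$.

The checker uses two unit delays, one for $v$ and one for the output of $q$. Let its blocks be continuously differentiable and vanish at the origin. Then each of its signals at time $k$ is a fixed continuously differentiable function of $(x_k,b_k,v_k,s_k)$. For $k\ge2$, these variables can be assigned arbitrarily. All partial derivatives below treat them as independent.

The input of every block ranges over its whole Euclidean space. For C.1 and C.4 this is immediate. For C.2 and C.5 it follows by varying $b'$ and $b''$.

*Lemma 3.*

1. Suppose that for some $s_0$, the derivatives of all residuals with respect to $v$ and $b$ vanish at $(x,b,v,s_0)$ for all $x,b,v$. Then $\Sigma$ has a solution, and $q$ is not linear.
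2. If $\Sigma$ has a smooth solution, there are smooth blocks, vanishing at the origin, for which all residuals are zero whenever $\chi(s)=1$. An $M$-bounded family of solutions gives an $M$-bounded family of blocks.

*Proof.* (1) Consider a residual in C.2. The signal $\rho$ does not depend on $b'$, so differentiation in $b'$ gives $\dot{\bar\theta}_\iota=\dot\theta_\iota$. Differentiation in $v$ gives

$$
\dot{\bar\theta}_\iota\,(\partial_vt_\iota+1)-\dot\theta_\iota\,\partial_vt_\iota-\dot g_i=0 .
$$

Therefore $\dot\theta_\iota(A_ix,t_\iota)=\dot g_i(A_ix,v)$. For fixed $x$, the pair $(t_\iota,v)$ ranges over $\mathbf R^2$. Both sides thus equal the continuous function $\gamma_i(A_ix):=\dot g_i(A_ix,0)$. The output of the stage satisfies

$$
\partial_v(\theta_1-\theta_2)=\gamma_i(A_ix)\,\partial_v\rho .
$$

Differentiating the residuals of C.3 in $v$ now gives (6).

It remains to normalize $\gamma_1,\dots,\gamma_d$. From C.4,

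$$
\dot q_j(v+x_j)=\dot q(v)+\gamma_j(x_j).
$$

Setting $v=0$ or $x_j=0$ shows that these three functions differ by constants, and that $\dot q_j-\dot q_j(0)$ is additive. By continuity, they are affine with a common slope $\kappa$. Since $q$ is shared, $\kappa$ does not depend on $j$. Write $\gamma_j(t)=\kappa t+o_j$. Differentiating the residual of C.5 in $v$ gives

$$
1=\dot c\cdot\big(\dot q(v)-\dot q(v-s_0)\big)=\dot c\,\kappa s_0 .
$$

Hence $\kappa\ne0$, and $q$ is not linear. With $o=(o_1,\dots,o_d)$, the functions $\tilde\gamma_i(\xi)=\gamma_i\big((\xi-A_io)/\kappa\big)$ satisfy (6) and $\tilde\gamma_j(t)=t$ for $j\le d$.

(2) Let $g_i$, and every block in a stage of type $i$, be the function $(\xi,t)\mapsto\gamma_i(\xi)t$. The residuals of C.2 vanish and each stage outputs $\gamma_i(A_ix)\rho$. The residuals of C.3 then vanish by (6). Let $q,q_j,\bar q_j$ all be $t\mapsto t^2/2$, so that the residuals of C.4 vanish. Finally, put

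$$
c(s,t)=\chi(s)\,\frac ts,\qquad\bar c(s,t)=\chi(s)\Big(\frac ts-\frac s2\Big),
$$

extended by zero outside the support of $\chi$. Since $q(v)-q(v-s)=sv-s^2/2$, the last residual is $(\chi(s)-1)v$.

On the support of $\chi$, the $n$th derivative of $1/s$ is bounded by $4^{n+1}n!$. The claim of $M$-boundedness follows from the properties listed after Definition 3. ∎

### 6.2 *Coupling Two Checkers*

We next hide a change of the nonlinearity wherever the residuals vanish. The added blocks must also be fully excited for every choice of the other blocks, since otherwise identifiability could fail for a trivial reason. Two checkers, each perturbing a signal of the other, meet both requirements.

Take two copies of the checker with separate inputs and separate blocks. Denote their difference signals by $s^1,s^2$ and their residuals by $F^1_\ell,F^2_\ell$. Add the blocks

$$
h_0(s^1,s^2),\qquad h^1_\ell(s^1,\ s^2+F^1_\ell),\qquad h^2_\ell(s^1+F^2_\ell,\ s^2).
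$$

Let $y$ consist of the outputs of all checker blocks, together with all differences $h^1_\ell-h_0$ and $h^2_\ell-h_0$. Denote the linear part of this interconnection by $\mathcal L_\Sigma$.

The system $\mathcal L_\Sigma$ has a finite impulse response, integer coefficients and four unit delays. The interconnection has no feedback loops. Only the outputs of checker blocks enter $z$, and these are components of $y$. Hence A.1–A.3 hold.

*Lemma 4.*

1. If distinct $\mathcal N_1,\mathcal N_2\in\mathbb S_{all}$ give the same model with $\mathcal L_\Sigma$, then $\Sigma$ has a solution and $\mathcal N_1$ is not linear.
2. Every smooth solution of $\Sigma$ yields $\mathcal N_1,\mathcal N_2\in\mathbb S_{all}$ that give the same model and differ on $\Omega$. An $M$-bounded family of solutions yields $M$-bounded families of blocks.

*Proof.* (1) The two systems share $z$. Each checker block has a measured output and an input of full range, so the checker blocks of $\mathcal N_1$ and $\mathcal N_2$ coincide. Let $\delta_0,\delta^1_\ell,\delta^2_\ell$ be the differences of the remaining blocks. Equality of the outputs gives

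$$
\delta^1_\ell(s^1,s^2+F^1_\ell)=\delta_0(s^1,s^2)=\delta^2_\ell(s^1+F^2_\ell,s^2). \tag{7}
$$

The residual $F^1_\ell$ does not depend on $s^2$, and $F^2_\ell$ does not depend on $s^1$. Each argument pair in (7) therefore ranges over $\mathbf R^2$. If $\delta_0$ were identically zero, we would have $\mathcal N_1=\mathcal N_2$.

Since $\delta_0(0,0)=0$, some partial derivative of $\delta_0$ is nonzero at some point $(s^1_0,s^2_0)$. By symmetry, assume that it is the derivative $\dot\delta_0$ in the second argument. Differentiate the first equality of (7) in $s^2$. This shows that

$$
\dot\delta^1_\ell(s^1_0,\ s^2_0+F^1_\ell)\ne0
$$

for all values of the variables $x,b,v$ of the first checker. Differentiating the same equality in $v$ and $b$ gives $\partial_vF^1_\ell=0$ and $\partial_bF^1_\ell=0$ at $s^1=s^1_0$. Lemma 3(1) applies.

(2) Use the blocks of Lemma 3(2) in both checkers of both systems. In $\mathcal N_1$, let all the $h$ blocks be zero. In $\mathcal N_2$, let all of them be $(t_1,t_2)\mapsto\beta(t_1)\beta(t_2)$. The two nonlinearities differ on $\Omega$. For $\mathcal N_2$,

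$$
h^1_\ell-h_0=\beta(s^1)\big[\beta(s^2+F^1_\ell)-\beta(s^2)\big].
$$

If $\beta(s^1)\ne0$, then $\chi(s^1)=1$ and $F^1_\ell=0$. This output therefore vanishes for every input, and by symmetry so does $h^2_\ell-h_0$. The two models are equal. ∎

### 6.3 *Examples of Functional Systems*

Let $\mathcal R$ be a recursively enumerable set of positive integers. By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993), in the form due to (Putnam, 1960), there is an integer polynomial $Q$ such that for $a\ge1$,

$$
a\in\mathcal R\iff a=Q(\alpha)\ \text{ for some }\alpha\in\mathbf N^n .
$$

In the examples below, a complex unknown stands for two real unknowns, and a complex equation for two real equations. The first example adapts the device of (Adler, 1969; Denef and Lipshitz, 1984). Its solutions are bounded independently of $a$, which will allow us to work in a fixed ball.

*Example 1.* Let $x$ consist of the real and imaginary parts of $(\zeta,\eta)\in\mathbf C^n\times\mathbf C$, and let $\mathbf e_j$ be the $j$th unit vector. For unknown functions $U,V$ of $\zeta$, consider the equation

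$$
\tilde U(\zeta+\eta\mathbf e_j)=U(\zeta)+\eta V(\zeta)+\eta^2R(\zeta,\eta), \tag{8}
$$

where $\tilde U$ and $R$ are new unknowns. Setting $\eta=0$ gives $\tilde U=U$. Continuity of $R$ then shows that $U$ is complex differentiable in $\zeta_j$, with $\partial_jU=V$. Conversely, if $U$ is entire and $V=\partial_jU$, then (8) holds with $\tilde U=U$ and the entire function

$$
R=\int_0^1(1-t)\,\partial_j^2U(\zeta+t\eta\mathbf e_j)\,dt .
$$

Relations of the form $\partial_jU=V$ can thus be included in a functional system.

Let $D=\max(1,\deg Q)$, and expand $Q(\zeta_1\partial_1,\dots,\zeta_n\partial_n)=\sum_{|\alpha|\le D}r_\alpha\zeta^\alpha\partial^\alpha$ with integers $r_\alpha$. The system $\Sigma_a$ has unknown functions $E$, $E^-$ and $f_\alpha$ ($|\alpha|\le D$) of $\zeta$, together with those required by (8). Its equations are

$$
\partial_jf_\alpha=f_{\alpha+\mathbf e_j}\ \ (|\alpha|<D),\qquad\partial_jE=E,\qquad EE^-=1,
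$$

$$
af_0-\sum_{|\alpha|\le D}r_\alpha\zeta^\alpha f_\alpha=E .
$$

In any solution, $f_0$ and $E$ are continuous and separately holomorphic, hence entire. Moreover, $f_\alpha=\partial^\alpha f_0$ and $E=Ce^{\zeta_1+\dots+\zeta_n}$ with $C\ne0$. Comparing Taylor coefficients gives

$$
(a-Q(\alpha))\,\partial^\alpha f_0(0)=C\qquad\text{for all }\alpha\in\mathbf N^n,
$$

so $a\notin\mathcal R$. Conversely, for $a\notin\mathcal R$, a solution is obtained from $C=1$ and

$$
f_0(\zeta)=\sum_{\alpha\in\mathbf N^n}\frac{\zeta^\alpha}{\alpha!\,(a-Q(\alpha))}.
$$

Each $a-Q(\alpha)$ is a nonzero integer, so $|f_0|\le e^{|\zeta_1|+\dots+|\zeta_n|}$. Thus $\Sigma_a$ is solvable exactly when $a\notin\mathcal R$, and these solutions form a single $M$-bounded family.

The second example has the opposite behavior, and its unknowns are functions of one real variable.

*Example 2.* Replace each variable of $Q$ by a sum of four squares. This gives a polynomial $\tilde Q$ whose positive values on $\mathbf Z^{4n}$ are the elements of $\mathcal R$. Let $x=(x_1,x_2)$. For $0\le j\le4n$, take real unknowns $\omega_j,\tilde\omega_j$ and complex unknowns $E_j,U_j,V_j,R_j,S_j,W_j$. With $\mathrm i=\sqrt{-1}$, the system $\tilde\Sigma_a$ is

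$$
\begin{aligned}
&\omega_j(x_1)=\tilde\omega_j(x_2), &&E_j(x_1)U_j(x_2)=V_j(x_1+x_2),\\
&U_j(x_2)=1+x_2S_j(x_2), &&E_j(x_1)=1+\mathrm i\,\omega_j(x_1)x_1+x_1^2R_j(x_1),\\
&\omega_0(x_1)=1, &&E_j(x_1)-1=(E_0(x_1)-1)W_j(x_1),
\end{aligned}
$$

together with $\tilde Q(\omega_1(x_1),\dots,\omega_{4n}(x_1))=a$.

In any solution, $\omega_j$ is constant and $E_j(0)=U_j(0)=1$. Hence $E_j=V_j=U_j$. This function is multiplicative and has derivative $\mathrm i\omega_j$ at $0$, so $E_j(t)=e^{\mathrm i\omega_jt}$. The equation containing $W_j$, evaluated at $x_1=2\pi$, gives $\omega_j\in\mathbf Z$. Therefore $a\in\mathcal R$.

Conversely, let the integers $\omega_j$ satisfy $\tilde Q(\omega)=a$. The same exponentials give a solution in which $R_j,S_j$ are entire and $W_j$ is a trigonometric polynomial. Thus $\tilde\Sigma_a$ is solvable exactly when $a\in\mathcal R$, and in that case it has an $M$-bounded solution.

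## 7. DECIDABILITY PROPERTIES

We can now assemble the lower bound. Call $(\mathcal L_a)_{a\ge1}$ an *elementary family* if its members satisfy A.1–A.3, share one feedforward interconnection with four unit delays, and have integer impulse responses that depend affinely on $a$.

*Theorem 3.* Let K.1–K.3 and (PW) hold, and let $\mathcal R$ be a recursively enumerable set of positive integers.

1. For each $0<B\le\infty$, there is an elementary family such that $\mathcal L_a$ is identifiable in $\mathbb S_B$ if and only if $a\in\mathcal R$.
2. There is an elementary family, with at most two inputs per nonlinear block, such that $\mathcal L_a$ is identifiable in $\mathbb S_\infty$ if and only if $a\notin\mathcal R$.

In both families, the identifiable members are identifiable in $\mathbb S_{all}$. No member admits a solution of (4), for any radius, so every member passes the test (1). Both statements remain true if $\|\cdot\|_H$ replaces $\|\cdot\|_K$ in the definition of $\mathbb S_B$.

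*Proof.* In Examples 1 and 2, the integer $a$ occurs only affinely, in the coefficients of the polynomials $P_l$. Use one list of monomials in C.3 for all $a$. Then $a$ enters only the gains by which the residuals feed the $h$ blocks, so $\mathcal L_{\Sigma_a}$ and $\mathcal L_{\tilde\Sigma_a}$ are elementary families.

(1) If $a\in\mathcal R$, then $\Sigma_a$ has no solution, and Lemma 4(1) gives identifiability in $\mathbb S_{all}$. If $a\notin\mathcal R$, Lemma 4(2) gives two nonlinearities that differ on $\Omega$ and have the same model. By Example 1 and Lemma 2, their norms are bounded by a constant $B_0$ independent of $a$.

Choose a positive integer $\Lambda>B_0/B$. Obtain $\mathcal L_a$ from $\mathcal L_{\Sigma_a}$ by multiplying $\mathcal L_{yw}$ and $\mathcal L_{zw}$ by $\Lambda$. This is again an elementary family, and

$$
\mathcal M(\mathcal L_a,\mathcal N/\Lambda)=\mathcal M(\mathcal L_{\Sigma_a},\mathcal N).
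$$

Identifiability in $\mathbb S_{all}$ is unaffected, while the indistinguishable pairs now lie in $\mathbb S_B$.

(2) Take $\mathcal L_a=\mathcal L_{\tilde\Sigma_a}$. Each $A_i$ has one row, so each block has at most two inputs. If $a\notin\mathcal R$, Lemma 4(1) gives identifiability in $\mathbb S_{all}$. If $a\in\mathcal R$, Lemmas 4(2) and 2 give a pair in $\mathbb S_\infty$ that has the same model and differs on $\Omega$.

If (4) had a solution, the first paragraph of the proof of Theorem 2 would give two distinct linear maps with the same model. That paragraph does not use the kernel, and its conclusion contradicts Lemma 4(1). The test (1) is the case $J=0$. Finally, Lemma 2 covers both norms. ∎

*Theorem 4.* Fix a kernel satisfying K.1–K.3, and a radius $B$ that is a positive rational or $\infty$. There is an algorithm that decides identifiability in $\mathbb S_B$ for all model structures satisfying A.1–A.3 if and only if (PW) fails. If (PW) holds and $B=\infty$, then neither the identifiable structures nor the unidentifiable structures are recursively enumerable.

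*Proof.* If (PW) fails, apply Theorem 2. If it holds, apply Theorem 3 with $\mathcal R$ recursively enumerable but not recursive. The complement of $\mathcal R$ is then not recursively enumerable. Part 1 reduces this complement to unidentifiability in $\mathbb S_B$, and part 2 reduces it to identifiability in $\mathbb S_\infty$. ∎

By Theorems 2 and 3, every member of the two hard families is identifiable in $\mathbb S_\infty$ for a Gaussian kernel. Replacing that kernel by a Matérn kernel, of however high an order, makes identifiability of the same structures undecidable.

## 8. CONCLUSION

The test of (Hsu *et al.*, 2006) assumes co-measurability and is independent of the kernel. Under A.1–A.3 and K.1–K.3, we have shown that co-measurability can be dropped exactly when the Paley–Wiener condition fails. In that case, it suffices to apply the null space test around every linear model in the ball. When the condition holds, no algorithm can replace the test.

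The linear trend in the norm is used only in the positive result. The lower bound concerns identifiability of every nonlinearity in the class from noise-free experiments of unrestricted amplitude. For a finite radius, the number of inputs per block is a fixed constant that we have not tried to minimize. We have not settled the cases in which all blocks have a single input, or in which the experiments must keep $z$ inside $\Omega$.

## REFERENCES

Adler, A. (1969). Some recursively unsolvable problems in analysis. *Proc. Amer. Math. Soc.* **22**, 523–526.

Denef, J. and L. Lipshitz (1984). Power series solutions of algebraic differential equations. *Math. Ann.* **267**, 213–238.

Hsu, K., T. Vincent and K. Poolla (2006). A kernel based approach to structured nonlinear system identification part II: Convergence and consistency. *Proceedings of the IFAC Symposium on System Identification.*

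Loman, T.E., A.P. Browning and R.E. Baker (2026). Structural functional identifiability and model discovery in differential equation models. arXiv:2606.30289.

Matiyasevich, Y. (1993). *Hilbert's Tenth Problem.* MIT Press. Cambridge.

Putnam, H. (1960). An unsolvable problem in number theory. *J. Symbolic Logic* **25**, 220–232.

Richardson, D. (1968). Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic* **33**, 514–520.

Rudin, W. (1987). *Real and Complex Analysis, 3rd Edition.* McGraw-Hill. New York.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry.* University of California Press. Berkeley.

Taylor, W. (2006). Equations on real intervals. *Algebra Universalis* **55**, 409–456.

Vizuete, R. and J.M. Hendrickx (2024*a*). Nonlinear network identifiability with full excitations. arXiv:2405.07636.

Vizuete, R. and J.M. Hendrickx (2024*b*). Nonlinear identifiability of directed acyclic graphs with partial excitation and measurement. arXiv:2409.03559.

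Wahba, G. (1990). *Spline Models for Observational Data.* SIAM. Philadelphia.

Zhou, T. (2020). Structure identifiability of an NDS with LFT parametrized subsystems. arXiv:2005.13429.

Zhou, T. and K. Yin (2021). Global structure identifiability and reconstructibility of an NDS with descriptor subsystems. arXiv:2107.01124.
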